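\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\geq 0}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Long trajectories of the log-determinant flow]{Exponentially Long Trajectories of the Log-determinant Gradient Flow for D-optimal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Piazzon computes D-optimal designs for a model with $N$ parameters on $M$ points by integrating a log-determinant gradient flow. We study the worst case of the trajectory that starts at the uniform design, for $M\geq 3N$. For small $\delta$ it can always be followed within distance $\delta$ by a polygonal line with $O(\delta^{-2}\log(M/N)+\log N)$ edges. This is sharp up to an absolute constant whenever $\log N\leq\delta^{-2}\log(M/N)\leq 2^{N/130}$. The lower bound comes from non-degenerate design problems on which, already for $M=3N$, the flow, its exact backward Euler scheme with any prescribed constant time step, and the multiplicative algorithm all travel a distance exponential in $N$.
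\end{abstract}

\keywords{optimal design, gradient flow, path length, entropic regularization, lower bounds}

\maketitle

\section{Introduction}
\subsection{D-optimal designs and the log-determinant flow}
Let $V\in\R^{M\times N}$ be the Vandermonde matrix of $N$ functions on a set of $M$ points. We always assume that $V$ has rank $N$, and we denote its rows by $v_1^t,\dots,v_M^t$. For $w\in\Rp^M$, the information matrix and the normalized Bergman function are
$$G(w):=\sum_{i=1}^Mw_iv_iv_i^t,\qquad b_i(w):=\frac{v_i^tG(w)^{-1}v_i}{N}.$$
A \emph{D-optimal design} is a probability vector $w^*$ that maximizes $\det G$. By the Kiefer--Wolfowitz Theorem \cite{KW}, a probability vector $w^*$ is optimal if and only if $b_i(w^*)\leq1$ for all $i$, and then equality holds on its support.

Piazzon \cite{Pi} writes $w=z^2:=(z_1^2,\dots,z_M^2)$ and obtains the optimal designs from the unconstrained minimizers of
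$$F(z):=E(z^2),\qquad E(w):=-\frac1N\log\det G(w)+\|w\|_1 .$$
We consider his gradient flow, its backward Euler scheme with time step $\tau>0$, and the classical multiplicative algorithm \cite{STT}:
\begin{align}
z'(t)&=-\nabla F(z(t)),\tag{GF}\label{GF}\\
z(j+1)&=z(j)-\tau\nabla F(z(j+1)),\quad z(j+1)\in\R_{>0}^M,\tag{BE}\label{BE}\\
w_i(j+1)&=w_i(j)\,b_i(w(j)).\tag{MA}\label{MA}
\end{align}
In all three methods $z$ is positive, $w=z^2$, and \emph{the starting point is the uniform design} $w_i(0)=1/M$. Algorithm 1 of \cite{Pi} is \eqref{BE} with each step computed approximately by Newton's method.

The convergence estimates of \cite{Pi} rest on the {\L}ojasiewicz inequality at the limit point. They are strongest when $V$ is \emph{non-degenerate}. By this we mean that some optimal design $w^*$ has $b_i(w^*)<1$ off its support, and that the matrices $v_iv_i^t$ on its support are linearly independent. This is the Set of Assumptions 2 of \cite{Pi}. It gives a unique optimal design and the {\L}ojasiewicz exponent $1/2$. For the exponents of squared parametrizations in general, see \cite{OLPW}. Such estimates are local, and their constants depend on $V$. Estimates uniform in $V$ are known for the objective value: the error of \eqref{MA} after $j$ steps is at most $\log(M/N)/j$, see \cite{CCLY,CL}. We ask what can be said, uniformly in $V$, about the trajectory itself.

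Lengths of optimization paths have been studied in several other settings. Gradient curves of convex functions in the unit ball of $\R^d$ have length at most $2^{O(d\log d)}$ \cite{MP}. Further upper and lower bounds are in \cite{GBR}, and exponential lower bounds have been announced informally by Bubeck and coauthors. These results do not apply to $F$, which is not convex. D'Acunto and Kurdyka \cite{DK} bound the length of gradient trajectories of polynomials, which gives an exponential upper bound for \eqref{GF} (Remark \ref{rem:DK}). The Tikhonov path of a convex function may have infinite length \cite{To,BP}. Central paths of linear programs may have exponential total curvature, and may force path-following methods to take exponentially many steps \cite{ABGJ,AGV}. We know of no earlier lower bound of this kind for a design algorithm.

\subsection{Our contribution}
Throughout, $M\geq3N$ and
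$$\Lambda:=\log(M/N)>1.$$
We say that a continuous curve $\gamma:[0,\infty)\to\R^M$ \emph{follows the flow within $\delta$ in $m$ steps} if $|\gamma(t)-z(t)|\leq\delta$ for all $t$, and $[0,\infty)$ splits into $m$ intervals on each of which $\gamma$ moves monotonically along a segment. Let $S(V,\delta)$ be the least such $m$. An integrator whose interpolating polygon stays within $\delta$ of the flow needs at least $S(V,\delta)$ steps, whatever its rule for the time step.

In Section \ref{sec:upper} we prove that the quadratic variation of the flow is $O(\Lambda+\log N)$ for every $V$, and we bound $S(V,\delta)$ from above (Theorem \ref{thm:upper}).

Our main result is the construction of Section \ref{sec:lower} (Theorem \ref{thm:zigzag}). For $K=2^k\geq\max\{8,\Lambda\}$ and $N\geq130k$, it gives design problems on which all three methods make $K$ alternating moves of size at least $\sqrt{\Lambda/K}/100$. These problems form an open set that contains non-degenerate ones.

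In Section \ref{sec:sharp} we deduce that
$$10^{-5}\frac{\Lambda}{\delta^2}\leq\sup_VS(V,\delta)\leq20\frac{\Lambda}{\delta^2}+\log_2N
\qquad\text{if }\delta\leq10^{-3}\text{ and }\frac{\Lambda}{\delta^2}\leq2^{N/130}.$$
We also deduce that, for $M=3N$ and $N\geq390$, the paths of the three methods can be longer than $2^{N/260}/150$. Thus the convergence results of \cite{Pi} cannot be complemented by a bound on the length that is polynomial in $M$, even under the strongest hypothesis made there.

The construction borrows three ideas. A regularization path can be made to zigzag as in \cite{To,BP}. A polygon can be described with few inequalities by folding, as Ben-Tal and Nemirovski \cite{BN} and Fiorini, Rothvo{\ss} and Tiwary \cite{FRT} did for regular polygons. The Fisher--Rao flow of a linear program is its entropic regularization path, see \cite{MCM}. We need two further ingredients: a way to fold a polygon that has no reflection symmetry (Proposition \ref{prop:lift}), and a way to reproduce an entropic path inside a design problem of proportional size (Proposition \ref{prop:embed}).

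\section{Uniform bounds along the flow}\label{sec:upper}
\subsection{A common form for the three methods}
We use the identities
$$\partial_iE(w)=1-b_i(w),\qquad\partial_iF(z)=2z_i(1-b_i(z^2)),\qquad\sum_iw_ib_i(w)=1,$$
and the convexity of $E$, see \cite[Section 2.1]{Pi}. Define $\psi$ and $\hat w$ as follows:
$$
\begin{array}{lll}
\text{for \eqref{GF}:}&\psi(b):=4(b-1),&\hat w(s):=w(s);\\
\text{for \eqref{BE}:}&\psi(b):=-2\log(1+2\tau(1-b)),&\hat w(s):=w(\lceil s\rceil);\\
\text{for \eqref{MA}:}&\psi(b):=\log b,&\hat w(s):=w(\lfloor s\rfloor).
\end{array}
$$
In each case $h:=\psi'(1)>0$, and $\psi(b)\geq h\log b$ wherever both sides are defined.

\begin{proposition}\label{prop:basic}
For every $\tau>0$ the step \eqref{BE} has exactly one solution. For each of the three methods and each $T\in\mathbb N$, the vector $w(T)$ depends continuously on $V$, has mass at most $1$, and satisfies
\begin{equation}\label{common}
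\log\frac{w_i(T)}{w_i(0)}=\int_0^T\psi\big(b_i(\hat w(s))\big)\,ds.
\end{equation}
For \eqref{GF} and \eqref{MA} the mass equals $1$ at all times.
\end{proposition}
\begin{proof}
The statements on \eqref{MA} are immediate. The flow reads $w_i'=4w_i(b_i-1)$, so its mass $m$ solves $m'=4(1-m)$, and the statements on \eqref{GF} follow.

The equation for $z=z(j+1)$ in \eqref{BE} is
\begin{equation}\label{BEcomp}
z_i\big(1+2\tau(1-b_i(z^2))\big)=z_i(j),
\end{equation}
which gives \eqref{common}. The function $F(z)+|z-z(j)|^2/(2\tau)$ has a minimizer. We can take it non-negative, since $F$ is even in each variable. It solves \eqref{BEcomp}, so it is positive. Positive solutions correspond to critical points of the strictly convex function $w\mapsto E(w)+|\sqrt w-z(j)|^2/(2\tau)$, so there is only one. At this solution
$$I+\tau\Hess F(z)=4\tau\diag(z)\Hess E(z^2)\diag(z)+\diag(z_i(j)/z_i)\succ0,$$
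and continuity follows from the implicit function theorem.

Finally, put $m=|z|^2$. By \eqref{BEcomp} and induction,
$$m+2\tau(m-1)=\langle z,z(j)\rangle\leq\sqrt m.$$
Hence $m\leq1$.
\end{proof}

\subsection{The quadratic variation of the flow}
\begin{theorem}[Upper bound]\label{thm:upper}
Let $M\geq3N$ and let $z$ solve \eqref{GF} from the uniform design. For every $V$ and all times $t_0<t_1<\cdots$,
$$\sum_l|z(t_{l+1})-z(t_l)|^2\leq31\Lambda+2\log_2N.$$
Moreover, $S(V,\delta)\leq20\Lambda/\delta^2+\log_2N$ for $0<\delta\leq1/3$.
\end{theorem}
\begin{proof}
Rescale time so that $w_i'=w_i(b_i-1)$. Write $G_t:=G(w(t))$ and $\cE(t):=E(w(t))-\min E$, a non-increasing function. For probability vectors $u,w$ let $\KL(u|w):=\sum u_i\log(u_i/w_i)$, and recall that $|\sqrt u-\sqrt w|^2\leq\KL(u|w)$.

\emph{Step 1: the standard entropy estimate.}
Let $u$ be a probability vector with $G(u)\succ0$. Since $x-1\geq\log x$ for each eigenvalue $x$ of $G_r^{-1}G(u)$,
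\begin{equation}\label{dKL}
-\frac d{dr}\KL(u|w(r))=\frac{\tr(G_r^{-1}G(u))}N-1\geq E(w(r))-E(u).
\end{equation}
Let $w^*$ be optimal. From $w_i^*v_iv_i^t\preceq G(w^*)$ we get $Nw_i^*b_i(w^*)\leq1$. Hence $w_i^*\leq1/N=e^\Lambda w_i(0)$. This bounds both $\cE(0)$ and $\KL(w^*|w(0))$ by $\Lambda$. Taking $u=w^*$ in \eqref{dKL} we obtain
\begin{equation}\label{regret}
\cE(0)\leq\Lambda,\qquad\int_0^\infty\cE(r)\,dr\leq\Lambda,\qquad\cE(r)\leq\Lambda/r.
\end{equation}
Let $J$ be the least integer with $2^J\geq8N\Lambda$. The $J+1$ points $1,2,4,\dots,2^J$ cut $[0,\infty)$ into intervals, which we call \emph{blocks}.

\emph{Step 2: the bounded blocks.}
Let $s<t$ lie in the same bounded block, so that $t-s\leq\max\{1,s\}$. By \eqref{dKL} with $u=w(s)$,
$$\KL(w(s)|w(t))\leq(t-s)(\cE(s)-\cE(t))\leq\int_s^t\max\{1,r\}\,|\cE'(r)|\,dr.$$
Integrating by parts and using \eqref{regret}, we see that the last integrand has integral at most $\cE(0)+\int_1^\infty\cE\leq2\Lambda$ over $[0,\infty)$.

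\emph{Step 3: the unbounded block.}
A change of basis of the model does not affect the flow, so we may assume $G(w^*)=I$. Then $|v_i|^2\leq N$, and so $\tr G_r\leq N$. If $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $G_r$, then
\begin{equation}\label{eig}
N\cE(r)=(N-\tr G_r)+\sum_j(\lambda_j-1-\log\lambda_j),
\end{equation}
and every term on the right is non-negative.

For $r\geq2^J$ we have $N\cE(r)\leq1/8$, which forces $\lambda_j\in[1/2,2]$. On this interval $\lambda-1-\log\lambda\geq(\lambda-1)^2/4$. In the Frobenius norm we thus have
$$|G_r-I|\leq2\sqrt{N\cE(r)},\qquad|G_r^{-1}-I|\leq4\sqrt{N\cE(r)}.$$
For $t\geq r\geq2^J$, these bounds and \eqref{eig} give
$$\tr(G_r^{-1}G_t)-N=\tr(G_t-G_r)+\tr\big((G_r^{-1}-I)(G_t-G_r)\big)\leq17N\cE(r).$$
The identity in \eqref{dKL} with $u=w(t)$ now yields
$$\KL(w(t)|w(s))\leq17\int_s^t\cE(r)\,dr\qquad(2^J\leq s<t).$$

\emph{Step 4: conclusion.}
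Steps 2 and 3 provide a non-atomic measure $\nu$ of mass at most $19\Lambda$ such that $|z(t)-z(s)|^2\leq\nu([s,t])$ whenever $s<t$ lie in one block. At most $J+1\leq\log_2N+6\Lambda$ of the intervals $[t_l,t_{l+1}]$ are not contained in a block. Each of them contributes at most $2$, because $z$ is a non-negative unit vector. This proves the first claim.

For the second, refine the blocks by at most $19\Lambda/\delta^2$ further points, so that every interval has $\nu$-measure at most $\delta^2$. The image under $z$ of each interval has diameter at most $\delta$. Let $\gamma$ interpolate $z$ linearly on the bounded intervals and be constant on the last one. Then $\gamma$ follows the flow within $\delta$, and the number of intervals is at most
$$19\Lambda/\delta^2+\log_2N+7\Lambda\leq20\Lambda/\delta^2+\log_2N.\qedhere$$
\end{proof}

\section{Design problems with zigzagging trajectories}\label{sec:lower}
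\begin{theorem}[Exponentially many alternating moves]\label{thm:zigzag}
Let $k\geq3$, $K=2^k$, $N\geq130k$, $M\geq3N$, $\Lambda\leq K$ and $\tau>0$. There are a unit vector $\xi\in\R^M$ and a non-empty open set of matrices $V\in\R^{M\times N}$ with the following property. Each of \eqref{GF}, \eqref{BE} and \eqref{MA}, started at the uniform design, has times $T_0<T_1<\dots<T_K$ such that
\begin{equation}\label{zigzag}
(-1)^l\big\langle\xi,\,z(T_{l+1})-z(T_l)\big\rangle>\frac1{100}\sqrt{\frac\Lambda K},\qquad l=0,\dots,K-1.
\end{equation}
This open set contains non-degenerate matrices.
\end{theorem}
The proof, given in Subsection \ref{sub:proof}, combines the next three propositions.

\subsection{Folding an exponential polygon}
Let $K=2^k$ with $k\geq3$. For $j=0,\dots,K-2$ let $\ell_j$ be the affine function that agrees with $x\mapsto K^{-2x}$ at $j$ and $j+1$, and put
$$f:=\max_j\ell_j .$$
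Then $f(x)=K^{-2x}$ for $x=0,\dots,K-1$, and $f$ has slope $-(1-K^{-2})K^{-2j}$ on $[j,j+1]$. The following factorization lets us describe $f$ with $O(k)$ non-negative variables, in the manner of Yannakakis \cite{Ya}. Its proof folds the polygon together with its mirror image.

\begin{proposition}\label{prop:lift}
There are vectors $p_0,\dots,p_{K-2}$ and $u_0,\dots,u_{K-1}$ in $\Rp^{6k}$ such that
$$f(x)-\ell_j(x)=\langle p_j,u_x\rangle\qquad(0\leq j\leq K-2,\ x=0,\dots,K-1).$$
\end{proposition}
\begin{proof}
Put $\rho:=K/(K^2-1)$, $\rho':=\frac12+1/(K^2-1)$ and
$$\kappa(s):=K^{-s}\Big(\frac{K^{2s+1}-1}{K^2-1}-s-\frac12\Big)=\rho K^s-(s+\rho')K^{-s}.$$
The expression in large parentheses is convex and vanishes at $s=\pm\frac12$, so $\kappa\geq0$ on $\mathbb Z+\frac12$. With $\nu=j+\frac12$, a direct computation gives
\begin{equation}\label{slack}
K^{-2x}-\ell_j(x)=(K^2-1)K^{\nu-2j-2}\cdot\kappa(\nu-x)\cdot K^{-x}.
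\end{equation}

For $0\leq m\leq k$ let $Q_m$ be the matrix with entries $\kappa(\varsigma(x-\nu))$. Its columns are indexed by $x\in\{0,\dots,2^m-1\}$. Its rows are indexed by pairs $(\nu,\varsigma)$ with $\nu\in\{\frac12,\frac32,\dots,2^m-\frac32\}$ and $\varsigma=\pm1$. By \eqref{slack}, the matrix to be factorized is the part $\varsigma=-1$ of $Q_k$, up to positive scalings of rows and columns. So it suffices to show that $Q_m$ is a sum of $6m$ non-negative matrices of rank at most one. We use induction on $m$, noting that $Q_0$ has no rows.

Let $o:=2^{m-1}-\frac12$ be the midpoint of the column indices. We spend two summands on the two rows with $\nu=o$. For the other rows, put
$$a:=|\nu-o|\geq1,\qquad d:=|x-o|\in[\tfrac12,\tfrac K2],$$
and let $\varsigma':=\varsigma$ if $\nu<o$ and $\varsigma':=-\varsigma$ if $\nu>o$. The entry of $Q_m$ is $\kappa(\varsigma'(a-d))$ if $\nu$ and $x$ are on the same side of $o$. It is $\kappa(\varsigma'(a+d))$ if they are on opposite sides.

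Now $\kappa(\varsigma'(a-d))$ is the entry of $Q_{m-1}$ in row $(o-a,\varsigma')$ and column $o-d$. The matrix of these numbers is therefore $Q_{m-1}$ with repeated rows and columns, and it needs $6(m-1)$ summands.

The remainder is supported on the two blocks $\nu<o<x$ and $x<o<\nu$. With $D_\pm:=K^d\pm K^{-d}$, its entries for $\varsigma'=1$ and $\varsigma'=-1$ are, respectively,
\begin{align*}
\kappa(a+d)-\kappa(a-d)&=K^{-a}\big[(\rho K^{2a}+a+\rho')D_--dD_+\big],\\
\kappa(-a-d)-\kappa(-a+d)&=K^{a}\big[(a-\rho'-\rho K^{-2a})D_-+dD_+\big].
\end{align*}
The first is non-negative because $\rho K^{2a}\geq K\geq2d$ and $D_+\leq2D_-$. The second is non-negative because $\rho'+\rho K^{-2}<1\leq a$.

Every row of either block is a linear combination of the two functions $D_-$ and $dD_+$ of the column. So the rows of a block are non-negative vectors in a plane, and all of them are non-negative combinations of two extreme ones. Each block thus needs two summands. The total is $2+6(m-1)+4=6m$.
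\end{proof}

\subsection{A zigzagging entropic path}
Let $A\in\R^{q\times q}$, $y^\circ\in[0,1]^q$, $c\in\Rp^q$, and let $R_1,\dots,R_q$ be positive integers. With $\eta(s):=s\log s+(1-s)\log(1-s)$, define
\begin{gather}
\cP:=\{y\in[0,1]^q:Ay=Ay^\circ\},\qquad H(y):=\sum_{i=1}^q\big(\eta(y_i)+y_i\log R_i\big),\notag\\
y(t):=\argmin_{y\in\cP}\ \big(t\langle c,y\rangle+H(y)\big),\qquad t>0.\label{path}
\end{gather}

\begin{proposition}\label{prop:LP}
Let $k\geq3$, $K=2^k$, $n\geq13k$ and $q=3n$. Let $R\geq3$ be an integer with $L:=\log R\leq K$. Put $R_i=R$ for $n<i\leq2n$, $R_i=1$ otherwise, and
$$\omega:=\sqrt{L/(128K)}<1/4.$$
For every $\vartheta>0$ there are $A$, $y^\circ$, $c$ and times $0<t_0<\dots<t_K$ such that, for all $i\leq n$,
$$|y_i(t_l)-\tfrac12|<\vartheta\quad(l\text{ even}),\qquad|y_i(t_l)-\tfrac12-\omega|<\vartheta\quad(l\text{ odd}).$$
\end{proposition}
\begin{proof}
\emph{Step 1: a planar problem.} For $(\alpha,\beta)\in\R^2$ put
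$$y':=\frac12+\omega(\alpha-\beta),\qquad y'':=\frac12+\frac{\alpha+\beta}{8K}.$$
On the parallelogram where $y',y''\in[0,1]$, define
$$U(\alpha,\beta):=\eta(y')+\eta(y'')+Ly'',\qquad
W_t(\alpha,\beta):=t\Big(f(\alpha)+\frac{f(\beta)}K\Big)+nU(\alpha,\beta).$$
The function $W_t$ is strictly convex. For $l=0,\dots,K$ let
$$\alpha_l:=1+\lceil l/2\rceil,\quad\beta_l:=1+\lfloor l/2\rfloor,\quad\chi:=\frac L{16K},\quad t_l:=\frac{n\chi K^{l+2}}{1-K^{-2}}.$$
We claim that $(\alpha_l,\beta_l)$ minimizes $W_{t_l}$.

At this point $y'$ equals $\frac12$ for even $l$ and $\frac12+\omega$ for odd $l$. Hence $0\leq\omega\eta'(y')\leq8\omega^2=\chi$. Also $y''\in[\frac12,\frac34]$, so $0\leq\eta'(y'')\leq\log3\leq L$. The two partial derivatives of $U$ therefore satisfy
$$\pm\omega\eta'(y')+\frac{\eta'(y'')+L}{8K}\in[\chi,5\chi].$$
Next, $1\leq\beta_l\leq\alpha_l\leq K-2$, and
$$\max\{2\alpha_l-2,\,2\beta_l-1\}\leq l+1,\qquad\min\{2\alpha_l,\,2\beta_l+1\}\geq l+2.$$
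By the formula for the slopes of $f$, the subdifferentials of $t_lf$ at $\alpha_l$ and of $t_lf/K$ at $\beta_l$ both contain $[-Kn\chi,-n\chi]$. Since $K\geq5$, we get $0\in\partial W_{t_l}(\alpha_l,\beta_l)$, which proves the claim.

\emph{Step 2: lifting.} Introduce variables
$$\mathbf a=(s,u,\tilde s,\tilde u,s_0)\in\R\times\R^{6k}\times\R\times\R^{6k}\times\R,$$
subject to the equations
\begin{equation}\label{lifteq}
s-\ell_j(\alpha)=\langle p_j,u\rangle,\quad\tilde s-\ell_j(\beta)=\langle p_j,\tilde u\rangle\quad(0\leq j\leq K-2),\qquad\sum_i\mathbf a_i=Z.
\end{equation}
Every solution with $\mathbf a\geq0$ has $s\geq f(\alpha)$ and $\tilde s\geq f(\beta)$. By Proposition \ref{prop:lift}, we can fix the constant $Z$ so large that each $(\alpha_l,\beta_l)$ admits a solution $\mathbf a\geq0$ with equality in both.

For $0<\sigma\leq1/Z$ consider the points
$$y=(\underbrace{y',\dots,y'}_n,\underbrace{y'',\dots,y''}_n,\underbrace{\sigma\mathbf a,0,\dots,0}_n)$$
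where $(\alpha,\beta,\mathbf a)$ solves \eqref{lifteq}. There is room for $\mathbf a$, since $12k+3\leq n$. These points form an affine subspace of $\R^q$ that meets $[0,1]^q$. The intersection has the form $\cP$ for suitable $A$ and $y^\circ$. Choose $c\geq0$ with $\langle c,y\rangle=s+\tilde s/K$.

On $\cP$ the last $n$ coordinates lie in $[0,\sigma Z]$, so their contribution to $H$ tends to $0$ uniformly as $\sigma\to0$. Let $(\alpha,\beta)$ be the parameters of $y(t_l)$. Comparing $y(t_l)$ with the lift of $(\alpha_l,\beta_l)$ gives
$$W_{t_l}(\alpha,\beta)\leq W_{t_l}(\alpha_l,\beta_l)+o(1).$$
By compactness and strict convexity, $(\alpha,\beta)\to(\alpha_l,\beta_l)$ as $\sigma\to0$. It remains to take $\sigma$ small.
\end{proof}

\subsection{From entropic paths to design problems}
\begin{proposition}\label{prop:embed}
Let $y(t)$ be any path of the form \eqref{path}. Suppose that
$$N\geq3q+3,\qquad M\geq N+q+2\sum_iR_i,$$
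and put $\mu:=(1+1/q)/N$. Given $\tau,\vartheta>0$ and $0<t_0<\dots<t_K$, there are a matrix $V\in\R^{M\times N}$ of rank $N$ and disjoint pairs of indices $I_1,\dots,I_q$ with the following property. Each of the three methods has integer times $T_0<\dots<T_K$ such that
$$\big|w_p(T_l)-\tfrac12\mu\,y_i(t_l)\big|<\vartheta\qquad(1\leq i\leq q,\ p\in I_i,\ 0\leq l\leq K).$$
\end{proposition}
\begin{proof}
We build a design problem whose symmetric optimal designs form a copy of $\cP$. A perturbation of size $\varepsilon$ then drives the weights slowly through this copy. A second small parameter $\theta$ makes the three methods agree.

\emph{Step 1: the matrix.}
Let $A_i$ be the $i$-th column of $A$. For small $\theta>0$ choose $\gamma_i>0$ such that
$$g_i^\pm:=(\gamma_i,\ \pm\theta A_i/\gamma_i)\in\R^{q+1}$$
are unit vectors. Then
\begin{equation}\label{gdiff}
g_i^+(g_i^+)^t-g_i^-(g_i^-)^t=2\theta\begin{pmatrix}0&A_i^t\\A_i&0\end{pmatrix}.
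\end{equation}
For $y\in[0,1]^q$ the matrix
$$P(y):=\frac1q\sum_{i=1}^q\Big(y_i\,g_i^+(g_i^+)^t+(1-y_i)\,g_i^-(g_i^-)^t\Big)$$
is positive semidefinite and has trace $1$. By \eqref{gdiff}, $P(y)=P(y^\circ)$ if and only if $y\in\cP$. Take a spectral decomposition
$$I-P(y^\circ)=\sum_{j=q+1}^{2q+1}\lambda_jg_jg_j^t,\qquad\lambda_j\in[0,1],\quad|g_j|=1.$$
Put $\lambda_j:=1/q$ for $j\leq q$, $\lambda_j:=0$ for $j>2q+1$, and $\mu_j:=(1+\lambda_j)/N$. In particular $\mu_j=\mu$ for $j\leq q$.

Write $\R^N=\R^{N-q-1}\times\R^{q+1}$, and let $e_j$ be the standard basis of the first factor. We define a matrix $\bar V$ whose rows $\bar v_p$ come in $N-q-1$ groups.
\begin{itemize}
\item Group $i\leq q$ has the two \emph{plus rows} $\mu^{-1/2}(\pm e_i,q^{-1/2}g_i^+)$, whose indices form $I_i$. It also has $R_i$ copies of each of the two \emph{minus rows} $\mu^{-1/2}(\pm e_i,q^{-1/2}g_i^-)$.
\item Group $j$, for $q<j\leq2q+1$, has the two rows $\mu_j^{-1/2}(\pm e_j,\lambda_j^{1/2}g_j)$.
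\item Group $j>2q+1$ has the row $\sqrt N(e_j,0)$. There is at least one such group.
\end{itemize}
This makes $N+q+2\sum R_i$ rows, and we repeat the last one until there are $M$. All rows satisfy $|\bar v_p|^2=N$. The matrix $V$ is obtained from $\bar V$ by dividing the plus rows of group $i$ by $\sqrt{1+\varepsilon c_i}$, for each $i\leq q$. We write $\bar G$ and $G$ for the information matrices of $\bar V$ and $V$.

Call $w$ \emph{symmetric} if it is constant on the plus rows and on the minus rows of each group $i\leq q$, and constant on each of the other groups. Permuting copies of a row, or exchanging $e_j$ with $-e_j$ in a group $j\leq2q+1$, leaves $F$ unchanged. Hence all three methods produce symmetric weights. For such weights $G$ and $\bar G$ are block diagonal with respect to our splitting of $\R^N$.

For symmetric $w$, let $m_j$ be the mass of group $j$. For $i\leq q$ let $y_i$ be the fraction of $m_i$ carried by the plus rows. The first block of $\bar G(w)$ is $\diag(m_j/\mu_j)$. When it is the identity, the second block is $P(y)+I-P(y^\circ)$. Therefore
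\begin{equation}\label{face}
\bar G(w)=I\iff m_j=\mu_j\text{ for all }j,\text{ and }y\in\cP.
\end{equation}
Fix a symmetric $u\geq0$ with $\bar G(u)=I$. Its existence shows that $V$ has rank $N$, and taking traces gives $\sum u_p=1$.

\emph{Step 2: a priori bounds.}
Fix one of the three methods and $t\in\{t_0,\dots,t_K\}$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that are independent of the small parameters $\theta$ and $\varepsilon$. Put
$$d(w):=-\log\det G(w),\qquad\Gamma(w):=G(w)^{-1}-I,\qquad T^*:=\lceil2t/(h\varepsilon)\rceil.$$
Along the method the mass is at most $1$, so $\tr G\leq N$. Summing over the eigenvalues $\lambda$ of $G(w)$, we get
\begin{equation}\label{dlower}
d(w)\geq\sum_\lambda(\lambda-1-\log\lambda)\geq0.
\end{equation}
Jensen's inequality gives
$$\log b_p(w)\geq\frac1N\,\bar v_p^t\log(G(w)^{-1})\,\bar v_p-\varepsilon\|c\|_\infty .$$
Since $\bar G(u)=I$, it follows that
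$$\sum_pu_p\psi(b_p(w))\geq h\sum_pu_p\log b_p(w)\geq\frac hN\,d(w)-h\varepsilon\|c\|_\infty.$$
The left side of \eqref{common} is at most $\log M$. Averaging \eqref{common} with the weights $u$, we conclude that
\begin{equation}\label{intd}
\int_0^{T^*}d(\hat w(s))\,ds\leq C.
\end{equation}

Note that $d(w(0))\leq C$, because $w(0)\geq u/M$. Along \eqref{GF} the function $d$ is non-increasing. For the two discrete methods, the integrand in \eqref{intd} is constant between consecutive integers. In all cases we get $d(w(s))\leq C$ at all times $s\leq T^*-1$. By \eqref{dlower}, the eigenvalues of $G$ then lie in $[1/C,N]$, and $|\Gamma|^2\leq Cd$.

By \eqref{intd} and the pigeonhole principle (or monotonicity, for the flow), we can also choose an integer $T\leq T^*-1$ such that
\begin{equation}\label{chooseT}
\Big|T-\frac t{h\varepsilon}\Big|\leq\varepsilon^{-1/2},\qquad d(w(T))\leq C\sqrt\varepsilon,\qquad\int_0^T|\Gamma(\hat w(s))|^2ds\leq C.
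\end{equation}

\emph{Step 3: an approximate optimality condition.}
For $i\leq q$ let $b_i^+$ and $b_i^-$ be the values of $b_p(\hat w(s))$ on the plus and minus rows of group $i$, where $0\leq s\leq T$. Since $|\bar v_p|^2=N$,
\begin{equation}\label{bnear}
b_i^\pm=1+O(|\Gamma|+\varepsilon).
\end{equation}
Since $\Gamma$ is block diagonal, \eqref{gdiff} gives
\begin{equation}\label{bdiff}
b_i^+-b_i^-=\theta(A^t\pi)_i-\varepsilon c_ib_i^+=O(\theta|\Gamma|+\varepsilon).
\end{equation}
Here $\pi=\pi(s)\in\R^q$ is $4/(q+1)$ times the first column of the second block of $\Gamma$, with its first entry deleted. In particular $\pi$ does not depend on $i$.

We check that the numbers $b_i^\pm$ stay in a fixed compact subset of the domain of $\psi$. By Step 2 they lie in $[1/C,C]$, which suffices for \eqref{GF} and \eqref{MA}. For \eqref{BE}, consider a step from $j$ to $j+1\leq T$. Since $G(w(j))\succeq I/C$, some row $p$ of group $i$ has $w_p(j)\geq1/C$. By \eqref{BEcomp},
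$$1+2\tau\big(1-b_p(w(j+1))\big)=z_p(j)/z_p(j+1)\geq1/C.$$
By \eqref{bdiff}, a bound of the same form holds for both $b_i^+$ and $b_i^-$ once $\theta$ and $\varepsilon$ are small.

The mean value theorem, \eqref{bnear} and \eqref{bdiff} now give
\begin{align*}
\psi(b_i^+)-\psi(b_i^-)&=(b_i^+-b_i^-)\big(h+O(|\Gamma|+\varepsilon)\big)\\
&=h\theta(A^t\pi)_i-h\varepsilon c_i+O\big((\theta|\Gamma|+\varepsilon)(|\Gamma|+\varepsilon)\big).
\end{align*}
Integrate over $[0,T]$. By \eqref{chooseT} and the Cauchy--Schwarz inequality, the error term contributes $O(\theta+\sqrt\varepsilon)$. Also $h\varepsilon T=t+O(\sqrt\varepsilon)$.

Let $y^\varepsilon\in(0,1)^q$ be the fractions of $w(T)$. By \eqref{common}, the integral of the left side is the logarithm of the ratio between a plus weight and a minus weight. This equals
$$\log\frac{R_iy_i^\varepsilon}{1-y_i^\varepsilon}=\partial_iH(y^\varepsilon).$$
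Hence there is a vector $\zeta^\varepsilon$ such that
\begin{equation}\label{approxKKT}
\nabla H(y^\varepsilon)+tc-\zeta^\varepsilon\perp\Ker A,\qquad|\zeta^\varepsilon|\leq C(\theta+\sqrt\varepsilon).
\end{equation}

\emph{Step 4: passing to the limit.}
Keep $\theta$ fixed. Take any sequence $\varepsilon\to0$ along which $w(T)\to\bar w$, $y^\varepsilon\to\bar y$ and $\zeta^\varepsilon\to\zeta$. By \eqref{chooseT} we have $\bar G(\bar w)=I$. By \eqref{face}, the group masses of $\bar w$ are the $\mu_j$, and $\bar y\in\cP$.

Since $y(t)-\bar y\in\Ker A$, convexity and \eqref{approxKKT} give
$$H(y(t))\geq H(y^\varepsilon)+\langle\nabla H(y^\varepsilon),\bar y-y^\varepsilon\rangle+\langle\zeta^\varepsilon-tc,\,y(t)-\bar y\rangle.$$
The middle term tends to $0$. This is clear in the coordinates with $0<\bar y_i<1$, and in the others it follows from $s\log s\to0$ as $s\to0$. In the limit,
$$\big(t\langle c,\bar y\rangle+H(\bar y)\big)-\big(t\langle c,y(t)\rangle+H(y(t))\big)\leq|\zeta|\,|\bar y-y(t)|.$$
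Since $\eta''\geq4$ and $y(t)$ is the minimizer on $\cP$, the left side is at least $2|\bar y-y(t)|^2$. Thus $|\bar y-y(t)|\leq C\theta$.

We have shown that
$$\limsup_{\varepsilon\to0}\big|w_p(T)-\tfrac12\mu y_i(t)\big|\leq C\theta\qquad(p\in I_i).$$
There are three methods and finitely many values of $t$, so we can choose first $\theta$ and then $\varepsilon$ small enough for all of them. The times $T_l$ are increasing for small $\varepsilon$, because $h\varepsilon T_l\to t_l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zigzag}}\label{sub:proof}
Put $n:=\lfloor(N-3)/9\rfloor$, $q:=3n$ and $R:=\lfloor M/N\rfloor\geq3$. Since $N\geq390$, we have $n\geq N/10\geq13k$. Also $\Lambda/2\leq\log R\leq\Lambda\leq K$. So Proposition \ref{prop:LP} applies, with
$$\omega\geq\frac1{16}\sqrt{\Lambda/K}.$$
Proposition \ref{prop:embed} applies to the resulting path, because $3q+3\leq N$ and
$$N+q+2\sum_iR_i=N+7n+2nR\leq\frac{16N}9+\frac{2M}9\leq M.$$

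Let $\xi$ be the indicator vector of $I_1\cup\dots\cup I_n$ divided by $\sqrt{2n}$. Take $\vartheta$ small in both propositions. Then $\langle\xi,z(T_l)\rangle$ is as close as we wish to $\sqrt{n\mu/2}$ for even $l$, and to $\sqrt{n\mu(1/2+\omega)}$ for odd $l$. Since $n\mu\geq1/10$ and $\omega<1/4$, these two values differ by
$$\frac{\sqrt{n\mu}\;\omega}{\sqrt{1/2+\omega}+\sqrt{1/2}}\geq\frac\omega5\geq\frac1{80}\sqrt{\frac\Lambda K}.$$
This proves \eqref{zigzag} for one matrix. The inequalities are strict, so by Proposition \ref{prop:basic} they hold in a neighborhood of it.

It remains to see that non-degenerate matrices are dense. Given $V$, let $w^*$ be an extreme point of the compact convex set of optimal designs. Suppose that $\sum a_iv_iv_i^t=0$ for a vector $a$ that vanishes off the support of $w^*$. Taking the trace against $G(w^*)^{-1}$ gives $\sum a_i=0$. So $w^*\pm sa$ are optimal designs for small $s$, and hence $a=0$. Now multiply the rows outside the support of $w^*$ by a factor slightly smaller than $1$. By the Kiefer--Wolfowitz Theorem $w^*$ stays optimal, and now $b_i(w^*)<1$ off its support. \qed

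\section{The worst case}\label{sec:sharp}
\begin{theorem}[Number of steps and length]\label{thm:sharp}
Let all methods start at the uniform design.
\begin{enumerate}[i)]
\item If $M\geq3N$, $0<\delta\leq10^{-3}$ and $\Lambda/\delta^2\leq2^{N/130}$, then
$$10^{-5}\frac\Lambda{\delta^2}\leq\sup_VS(V,\delta)\leq20\frac\Lambda{\delta^2}+\log_2N.$$
The same holds if the supremum is restricted to non-degenerate matrices.
\item If $N\geq390$, $M=3N$ and $\tau>0$, there is a non-degenerate $V$ on which each of \eqref{GF}, \eqref{BE} and \eqref{MA} has length greater than $2^{N/260}/150$. For the discrete methods, the length is $\sum_j|z(j+1)-z(j)|$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in i) is Theorem \ref{thm:upper}. For the lower bound, let $K=2^k$ be the largest power of two not exceeding $\Lambda/(200\delta)^2$. Then
$$K\geq\frac{\Lambda}{8\cdot10^4\delta^2}\geq12\Lambda,\qquad k\leq N/130.$$
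So Theorem \ref{thm:zigzag} applies, and the right side of \eqref{zigzag} is at least $2\delta$. If $\gamma$ follows the flow within $\delta$, then $\langle\xi,\gamma\rangle$ has $K$ consecutive non-zero increments of alternating sign. This function is monotone during each step, so $\gamma$ has at least $K$ steps.

For ii) take $k=\lfloor N/130\rfloor$. Summing \eqref{zigzag} shows that each length exceeds $\sqrt K/100\geq2^{N/260}/150$.
\end{proof}

\begin{remark}
The exponent $2$ in Theorem \ref{thm:upper} cannot be lowered. For $1\leq p<2$, the problems in ii) have
$$\sum_l|z(T_{l+1})-z(T_l)|^p\geq100^{-p}K^{1-p/2},$$
which is exponential in $N$. Interpolation of higher order does not change the exponent of $\delta$ in i) either. A polynomial of degree at most $D$ has at most $D$ intervals of monotonicity, so at least $K/D$ polynomial arcs of that degree are needed.
\end{remark}

\begin{remark}
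The examples for \eqref{GF} can be realized by polynomial regression of degree one. By openness we may assume that the $2M$ points $\pm v_i\in\R^N$ are distinct. On these points, with the basis $1,x_1,\dots,x_N$, the flow gives equal weights $w_i/2$ to $\pm v_i$, and the information matrix is $\diag(1,G(w))$. So $w$ solves the original flow, slowed by the factor $N/(N+1)$, and the two trajectories are isometric.
\end{remark}

\begin{remark}\label{rem:DK}
By \cite{DK}, a gradient trajectory of a polynomial of degree $D$ in a ball of radius $r$ in $\R^M$ has length at most $r\,\nu(M)\big((3D-4)^{M-1}+2(3D-3)^{M-2}\big)$, where $\nu(M)$ is an explicit constant of polynomial growth. On the unit sphere, the polynomial $(N+1-N|z|^2)\det G(z^2)$, of degree $2N+2$, has gradient $-N\det G(z^2)\nabla F(z)$. So for $M=3N$ the worst-case length of \eqref{GF} lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$. We do not know whether the logarithm is needed.
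\end{remark}

\begin{remark}
The lower bounds concern the geometry of the three paths and the cost of following the flow. They do not bound the cost of computing an optimal design by a method that leaves the trajectory, as the adaptive Algorithm 2 of \cite{Pi} may do. The examples also involve extremely long times, and for the flow this is unavoidable. In the time scale of the proof of Theorem \ref{thm:upper} we have $|z'|^2=|\cE'|/4$. Step 2 of that proof and the Cauchy--Schwarz inequality then bound the length up to time $T\geq1$ by $\sqrt{\Lambda(1+\log T)}$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.
\bibitem{AGV} X.~Allamigeon, S.~Gaubert, and N.~Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.
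\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26, 2001.
\bibitem{BP} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
\bibitem{CL} C.-N.~Chu and Y.-H.~Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335, 2026.
\bibitem{CCLY} M.~B.~Cohen, B.~Cousins, Y.~T.~Lee, and X.~Yang. A near-optimal algorithm for approximating the John ellipsoid. In \emph{Conference on Learning Theory}, 2019.
\bibitem{DK} D.~D'Acunto and K.~Kurdyka. Bounding the length of gradient trajectories. \emph{Ann. Polon. Math.}, 127:13--50, 2021.
\bibitem{FRT} S.~Fiorini, T.~Rothvo{\ss}, and H.~R.~Tiwary. Extended formulations for polygons. \emph{Discrete Comput. Geom.}, 48, 2012.
\bibitem{GBR} C.~Gupta, S.~Balakrishnan, and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.}, 22, 2021.
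\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.
\bibitem{MP} P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38, 1991.
\bibitem{MCM} J.~M\"uller, S.~\c{C}ayc{\i}, and G.~Mont\'ufar. Fisher--Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.
\bibitem{OLPW} W.~Ouyang, Y.~Liu, T.~K.~Pong, and H.~Wang. Kurdyka--{\L}ojasiewicz exponent via Hadamard parametrization. arXiv:2402.00377, 2024.
\bibitem{Pi} F.~Piazzon. Computing optimal experimental designs on finite sets by log-determinant gradient flow. arXiv:2201.03042, 2022.
\bibitem{STT} S.~D.~Silvey, D.~M.~Titterington, and B.~Torsney. An algorithm for optimal designs on a finite design space. \emph{Comm. Statist. Theory Methods}, 7, 1978.
\bibitem{To} D.~Torralba. \emph{Convergence \'epigraphique et changements d'\'echelle en analyse variationnelle et optimisation}. PhD thesis, Universit\'e Montpellier II, 1996.
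\bibitem{Ya} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.
\end{thebibliography}

\end{document}
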